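\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsfonts,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\def\rr{\mathbb{R}}
\def\ee{\mathbb{E}}
\def\pp{\mathbb{P}}
\def\Leb{\mathrm{Leb}}
\def\Lip{\mathrm{Lip}}
\def\Ent{\mathrm{Ent}}
\def\Var{\mathrm{Var}}
\def\dist{\mathrm{dist}}
\def\dd{\,\mathrm{d}}
\def\eps{\varepsilon}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bc{\mathbf{c}}
\def\LL{\mathcal{L}}
\def\ZZ{\mathcal{Z}}

\title[A noise threshold for the logarithmic Sobolev inequality]{A noise threshold for the logarithmic Sobolev inequality in chaos plus Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study time series $y_i=T^ix+\eps\xi_i$, where $x$ is drawn from an invariant measure and the $\xi_i$ are independent standard Gaussian vectors. The law of $(y_0,\ldots,y_{n-1})$ satisfies a logarithmic Sobolev inequality uniformly in $n$ when $\eps$ is above a critical amplitude $\eps_c\in[0,\infty]$, and not when $\eps$ is below it. We prove that $\eps_c<\infty$ for every mixing system modeled by a Young tower with exponential tails, such as the H\'enon map at Benedicks--Carleson parameters, and that $\eps_c=0$ for Gibbs measures on mixing Axiom~A basic sets. For quadratic maps with a mixing invariant density bounded away from zero, $\eps_c$ is finite if and only if the Collet--Eckmann condition holds, and $0<\eps_c<\infty$ for almost every such parameter.
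\end{abstract}
\maketitle

\section{Introduction}

A measured time series is an orbit plus an error. In fluctuation estimates the error is usually treated as a nuisance: one starts from an inequality for the dynamical system and checks that it survives the perturbation. In this paper we show that Gaussian observational noise can produce an inequality of a stronger type. The amount of noise needed for this depends on how uniformly hyperbolic the system is.

Let $K(y_0,\ldots,y_{n-1})$ be an observable. Chazottes and Gou\"ezel \cite{ChGo} proved that, for systems modeled by Young towers with exponential tails and observed without noise, $K$ has Gaussian deviations on the scale $(\sum_j\Lip_j(K)^2)^{1/2}$, where $\Lip_j(K)$ is the Lipschitz constant in the $j$th variable. Maldonado \cite{Mal} carried this over to bounded observational noise. These bounds take the worst case in each variable separately. A Gaussian sample does much better. Its logarithmic Sobolev inequality bounds deviations by the Euclidean Lipschitz constant of $K$, which can be $\sqrt n$ times smaller, and bounds the variance by the \textsl{average} of $|\nabla K|^2$. Without noise such bounds fail even for coin tossing. We ask whether they hold for chaos plus noise.

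Every Gaussian convolution of a compactly supported measure satisfies a logarithmic Sobolev inequality; see \cite{BGMZ,CCN} and the references there. For a measure supported in a ball of radius $R$, the constant in \cite{CCN} is $6(4R^2+\eps^2)e^{4R^2/\eps^2}$. An orbit segment has $R^2$ of order $n$, so this bound is exponential in the sample size. We look for a constant independent of $n$. The amplitudes $\eps$ for which there is one form a half-line, possibly empty, with endpoint $\eps_c$. We prove the following.
\begin{enumerate}
\item For mixing systems modeled by Young towers with exponential tails, $\eps_c<\infty$.
\item For Gibbs measures on nontrivial mixing Axiom A basic sets, $\eps_c=0$, and the logarithm of the best constant is of order $\eps^{-2}$ as $\eps\to0$.
\item For quadratic maps with a mixing invariant density bounded away from zero, $\eps_c<\infty$ is equivalent to the Collet--Eckmann condition. For almost every such map, $0<\eps_c<\infty$.
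\end{enumerate}
So the restriction to large noise in (1) cannot be removed, and a typical mixing quadratic map undergoes a transition at a positive noise level.

Convexity arguments in the manner of \cite{BB} require a bound on the covariance of the signal under external fields of any size. On a tower, perturbation theory only reaches small fields. The main step towards (1) is a general criterion (Proposition \ref{criterion}) showing that small fields are enough. The transition in (3) is caused by the critical orbit. Lalley \cite{Lal} showed that Gaussian noise cannot be removed from hyperbolic orbits. But a neighborhood of the critical orbit has such an abnormally large probability that, when this orbit is observed through weak noise, the conditional law of the signal sticks to it.

Section 2 contains the definitions and the classes of systems we consider. In section 3 we state and prove the three theorems. Section 4 gives applications to the auto-covariance matrix, the empirical measure and the correlation sum.

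\section{Generalities}

\subsection{Observational noise}
Let $X\subset\rr^d$ be compact, let $T:X\to X$ be measurable and let $\mu$ be a $T$-invariant probability measure. We draw $x$ from $\mu$ and set
\[
x_i=T^ix,\qquad y_i=x_i+\eps\xi_i .
\]
\textbf{Standing assumption on noise:} the $\xi_i$ are standard Gaussian vectors of $\rr^d$, independent of each other and of $x$.

We write $\bx$, $\by$, $\xi$ for the vectors of $\rr^{nd}$ formed by the first $n$ terms, and $|\cdot|$ for the Euclidean norm. The constants $C,c>0$ and $\theta,\tau\in(0,1)$ may change from line to line and never depend on $n$.

\subsection{Logarithmic Sobolev inequalities}
For a random variable $h\geq0$, let $\Ent(h)=\ee(h\log h)-\ee h\log\ee h$.

\begin{defi}
A random vector $Y$ satisfies the \textsl{logarithmic Sobolev inequality} $\mathrm{LS}(\Lambda)$ if
\[
\Ent\big(f(Y)^2\big)\leq2\Lambda\,\ee|\nabla f(Y)|^2
\]
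for every smooth bounded $f$ with bounded gradient.
\end{defi}

The inequality then extends to smooth $f$ with $f(Y)$ and $\nabla f(Y)$ square integrable. We use the following standard facts \cite{BGL}. A density $e^{-V}$ with $\nabla^2V\geq\Lambda^{-1}\mathrm{Id}$ satisfies $\mathrm{LS}(\Lambda)$ (Bakry--\'Emery). The constant does not increase on taking marginals, and it is subadditive for sums of independent vectors. Moreover, $\mathrm{LS}(\Lambda)$ implies
\begin{equation}\label{herbst}
\Var f(Y)\leq\Lambda\,\ee|\nabla f(Y)|^2,\qquad \ee\, e^{f(Y)-\ee f(Y)}\leq e^{\Lambda\Lip(f)^2/2},
\end{equation}
where $\Lip$ is the Euclidean Lipschitz constant. For bounded Lipschitz $f$ and $p\geq2$, it also implies the Aida--Stroock inequality (\cite{AS}; see the proof of Theorem 3.4 in \cite{AW})
\begin{equation}\label{AS}
\|f(Y)\|_p^2\leq\|f(Y)\|_2^2+\Lambda\int_2^p\|\nabla f(Y)\|_t^2\dd t .
\end{equation}
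Finally, let $Y=U+\eps G$ with $G$ standard Gaussian and independent of $U$. The chain rule for entropy and the Gaussian inequality $\mathrm{LS}(\eps^2)$ give
\begin{equation}\label{chain}
\Ent\big(f(Y)^2\big)\leq2\eps^2\,\ee|\nabla f(Y)|^2+\Ent\big(\ee[f(Y)^2\mid U]\big).
\end{equation}

\begin{defi}
Let $\Lambda_n(\eps)$ be the best logarithmic Sobolev constant of $(y_0,\ldots,y_{n-1})$, and let $\Lambda(\eps)=\sup_n\Lambda_n(\eps)$. The \textsl{critical amplitude} of $(X,T,\mu)$ is
\[
\eps_c=\inf\{\eps>0:\Lambda(\eps)<\infty\}\in[0,\infty].
\]
\end{defi}

The constant $\Lambda_n(\eps)$ is nondecreasing in $n$, and $\Lambda_n(\eps')\leq\Lambda_n(\eps)+\eps'^2-\eps^2$ for $\eps'>\eps$. Hence $\Lambda_n(\eps)$ is bounded if $\eps>\eps_c$ and tends to infinity if $\eps<\eps_c$.

\subsection{Examples}

\begin{ex}[Young towers]\label{extower}
Suppose that $\mu$ is mixing and that the system is modeled by a Young tower with exponential tails \cite{Y98}. This covers the H\'enon map at Benedicks--Carleson parameters with its SRB measure \cite{BY}. We recall the properties we need.

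The tower is a measure preserving system $(\Delta,F)$ with a factor map $\pi$ onto $(X,T,\mu)$. Collapsing stable leaves gives a factor map $z\mapsto\bar z$ onto an expanding tower $(\bar\Delta,\bar F,\bar\mu)$, and a reference unstable leaf gives a section $\iota:\bar\Delta\to\Delta$. For non-invertible expanding towers, $\Delta=\bar\Delta$. The separation time $s$ on $\bar\Delta$ satisfies $s(\bar Fu,\bar Fv)\geq s(u,v)-1$, and for $k\geq0$,
\begin{align}
|\pi F^kz-\pi F^kz'|&\leq C\theta^k\quad\text{if }\bar z=\bar z',\label{Y1}\\
|\pi F^k\iota u-\pi F^k\iota v|&\leq C\theta^{s(u,v)-k}.\label{Y2}
\end{align}

We may assume that the greatest common divisor $q$ of the return times is one. Otherwise the levels divisible by $q$ form an aperiodic tower for $T^q$. Its measure projects to $\mu$, because $\mu$ is ergodic for $T^q$. We then group the observations in blocks of length $q$, which does not change $\Lambda(\eps)$.

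Fix $\vartheta\in[\sqrt\theta,1)$ close to one and let $\|g\|_\vartheta=\sup|g|+\sup_{u\neq v}|g(u)-g(v)|\vartheta^{-s(u,v)}$. The transfer operator $\LL$ of $(\bar F,\bar\mu)$ has a spectral gap \cite{Y98,MN}. That is, there is a complex Banach space, continuously embedded in $L^1(\bar\mu)$ and containing the constants, on which
\begin{equation}\label{Y3}
\Big\|\LL^m\phi-\int\phi\dd\bar\mu\Big\|\leq C\tau^m\|\phi\|,\qquad\|g\phi\|\leq C\|g\|_\vartheta\|\phi\|.
\end{equation}
\end{ex}

\begin{ex}[Gibbs measures]\label{exgibbs}
Let $(\Sigma,\sigma)$ be a mixing two-sided subshift of finite type and let $m$ be the Gibbs measure of a H\"older potential. We call $(X,T,\mu)$ a \textsl{H\"older factor of a Gibbs measure} if $\mu=\pi_*m$ for a H\"older map $\pi:\Sigma\to X$ with $\pi\sigma=T\pi$. Equilibrium states of H\"older potentials on mixing Axiom A basic sets are of this form \cite{Bow}; Smale's solenoid is an instance. So are smooth expanding circle maps and the map $1-2x^2$, with their invariant densities.
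\end{ex}

\begin{ex}[Quadratic maps]\label{exquad}
For $1<a\leq2$, let $T_a(x)=1-ax^2$ on $X=[1-a,1]$. Let $\mathcal M$ be the set of parameters for which $T_a$ preserves a mixing probability measure $\mu$ with a density bounded away from zero on $X$. The map is \textsl{Collet--Eckmann} if $|(T_a^k)'(1)|$ grows exponentially in $k$. The set $\mathcal M$ contains all topologically mixing Collet--Eckmann parameters and has positive Lebesgue measure (see \cite{BC,Y92,BLS}).

If $a\in\mathcal M$ is Collet--Eckmann, the system has a Young tower with exponential tails, whose base is an interval on which the tower measure has bounded density \cite{BLS}. In that case one also has $\mu(A)\leq C\Leb(A)^{1/2}$ for all Borel sets $A$ \cite{NvS}.

Write $c_k=T_a^k(0)$. Avila and Moreira \cite{AM1,AM2} proved that for almost every $a\in\mathcal M$,
\begin{equation}\label{typical}
\frac1n\sum_{k<n}\delta_{c_k}\to\mu\ \text{ weakly},\qquad\frac1n\log|(T_a^n)'(c_1)|\to\lambda:=\int\log|T_a'|\dd\mu>0.
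\end{equation}
\end{ex}

\section{Main theorems \& corollary}

\begin{thm}\label{thmtower}
Suppose that $(X,T,\mu)$ is mixing and modeled by a Young tower with exponential tails. Then there is $\eps_0$ such that $\Lambda(\eps)\leq3\eps^2$ for all $\eps\geq\eps_0$. In particular $\eps_c<\infty$.
\end{thm}

\begin{thm}\label{thmgibbs}
Suppose that $(X,T,\mu)$ is a H\"older factor of a Gibbs measure. Then there is $C$ such that
\[
\Lambda(\eps)\leq\eps^2+Ce^{C/\eps^2}\quad\text{for all }\eps>0 .
\]
In particular $\eps_c=0$. If moreover $X$ is a basic set of an Axiom A diffeomorphism and is not a single point, then there is $c>0$ such that $\Lambda(\eps)\geq e^{c/\eps^2}$ for all small $\eps$.
\end{thm}

\begin{thm}\label{thmquad}
Let $a\in\mathcal M$.
\begin{enumerate}
\item One has $\eps_c<\infty$ if and only if $T_a$ is Collet--Eckmann.
\item If \eqref{typical} holds, then $0<\eps_c<\infty$. This is the case for Lebesgue almost every $a\in\mathcal M$.
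\end{enumerate}
\end{thm}

\begin{rem}
The word `almost' is needed, since $\eps_c=0$ for $a=2$ by Theorem \ref{thmgibbs}. Below $\eps_c$ we prove the failure of the uniform logarithmic Sobolev inequality, not the failure of its consequences \eqref{herbst}. We do not decide whether $\eps_c>0$ for the H\'enon map.
\end{rem}

\subsection{A criterion involving only small fields}

\begin{prop}\label{criterion}
Let $U$ be a random vector in $[-1,1]^N$ and let $0<\delta\leq1$. Suppose that for every $M\geq1$ the polynomial
\[
\ZZ(w)=\ee\prod_{i=1}^N\Big(1+\delta\sum_{k=1}^M2^{-k}w_{ik}U_i^k\Big)
\]
has no complex zero with $\|w\|_\infty\leq1$. Let $G$ be a standard Gaussian vector independent of $U$. Then $Y=U+\eps G$ satisfies $\mathrm{LS}(3\eps^2)$ for all $\eps\geq500/\delta$.
\end{prop}

We first observe $U$ through an artificial noise whose likelihood ratios are uniformly close to one. The output is then log-concave. We transfer its hypercontractivity to $Y$ one coordinate at a time. The passage from absence of zeros to a covariance bound, at the start of Step 1, follows \cite{AASV,CLV}.

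\begin{proof}
\textsl{Step 1: the auxiliary observation.} For $a=(i,k)$ put $m_a=\partial_a\ZZ/\ZZ$. Since $\ZZ$ is affine in $w_a$, we have $\ZZ(w+te_a)=\ZZ(w)(1+tm_a(w))$. If $\|w\|_\infty\leq1/2$, this does not vanish for $|t|\leq1/2$, so $|m_a(w)|\leq2$. Apply Cauchy's estimate to $t\mapsto m_a(w+tv)$, for arbitrary $v$ with $\|v\|_\infty\leq1$. It gives $\sum_b|\partial_bm_a(w)|\leq8$ when $\|w\|_\infty\leq1/4$. Thus the Hessian of $\log\ZZ$, a symmetric matrix, has operator norm at most $8$ on the real cube $\|w\|_\infty\leq1/4$.

Let $\gamma_M$ be the standard Gaussian measure on $\rr^M$. For $x\in[-1,1]$ define the probability measure
\[
Q_x(\mathrm dz)=\Big(1+\frac\delta8\sum_{k=1}^M2^{-k}x^k\sin z_k\Big)\gamma_M(\mathrm dz).
\]
Let $V\in\rr^{NM}$ have conditional law $\bigotimes_iQ_{U_i}$ given $U$. Its density with respect to $\gamma_{NM}$ is $\ZZ(\frac18\sin z)$, the sine being taken coordinatewise. The Hessian of the logarithm of this density has norm at most $\frac8{64}+\frac28<\frac12$. By the Bakry--\'Emery criterion, $V$ satisfies $\mathrm{LS}(2)$.

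\textsl{Step 2: from $L^2$ to $L^4$.} Let $\Phi$ be a trigonometric polynomial on $\rr^{NM}$. Put $a_j(p)=\|\,|\nabla^j\Phi|(V)\|_p^2$, where $|\nabla^j\Phi|$ is the Hilbert--Schmidt norm. The gradient of $|\nabla^j\Phi|$ has length at most $|\nabla^{j+1}\Phi|$, so \eqref{AS} gives $a_j(p)\leq a_j(2)+2\int_2^pa_{j+1}(t)\dd t$. We iterate this inequality. The remainder after $j$ steps is at most $4^j\sup|\nabla^j\Phi|^2/j!$, which tends to zero. In multi-index notation, we obtain
\begin{equation}\label{sobolev}
\|\Phi(V)\|_4^2\leq\sum_{j\geq0}\frac{4^j}{j!}a_j(2)=\sum_\alpha\frac{4^{|\alpha|}}{\alpha!}\,\ee\big(\partial^\alpha\Phi(V)\big)^2 .
\end{equation}

\textsl{Step 3: comparison in one variable.} Let $\varsigma=\int\sin^2z\dd\gamma_1=(1-e^{-2})/2$. To a real polynomial $u(x)=\sum_{k=0}^Mu_kx^k$ we associate
\[
Ru(z)=u_0+\frac8{\delta\varsigma}\sum_{k=1}^M2^ku_k\sin z_k .
\]
Then $\int Ru\dd Q_x=u(x)$. For $x\in[-1,1]$, consider the nonnegative quadratic forms
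\[
q'_x(u)=\sum_\alpha\frac{4^{|\alpha|}}{\alpha!}\int(\partial^\alpha Ru)^2\dd Q_x,\qquad q_x(u)=\sum_{j\geq0}\frac{\eps^{2j}}{j!}u^{(j)}(x)^2 .
\]
We claim that $q'_x\leq q_x$. Let $S=\frac8{\delta\varsigma}\sum_{k\geq1}2^k|u_k|$. The variance of $Ru$ under $Q_x$ is at most $S^2$. The mixed derivatives of $Ru$ vanish, so the terms with $\alpha\neq0$ add up to at most $(e^4-1)S^2$. Hence $q'_x(u)\leq u(x)^2+e^4S^2$.

Now write $u(t)=\sum_jb_j(t-x)^j$, so that $q_x(u)=\sum_j\eps^{2j}j!\,b_j^2$. Expanding the powers and using the Cauchy--Schwarz inequality, we get
\[
\sum_{k\geq1}2^k|u_k|\leq\sum_{j\geq1}3^j|b_j|\leq\big(e^{9/\eps^2}-1\big)^{1/2}\big(q_x(u)-u(x)^2\big)^{1/2}.
\]
The claim follows, because $e^4(8/\delta\varsigma)^2(e^{9/\eps^2}-1)\leq1$ for $\eps\geq500/\delta$.

\textsl{Step 4: hypercontractivity.} Let $g$ be a polynomial on $\rr^N$ and let $u(x)=\ee g(x+\eps G)$. Choose $M\geq\deg u$ and put $\Phi=R^{\otimes N}u$, so that $\ee[\Phi(V)\mid U]=u(U)$. Tensor products preserve the order of nonnegative quadratic forms. So Jensen's inequality, \eqref{sobolev} and Step 3 give
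\[
\|u(U)\|_4^2\leq\|\Phi(V)\|_4^2\leq\ee\Big(\bigotimes_iq'_{U_i}\Big)(u)\leq\ee\Big(\bigotimes_iq_{U_i}\Big)(u)=\ee g(Y)^2 .
\]
The last equality is Parseval's identity for the Hermite expansion of $g(x+\eps\,\cdot)$. Since $Y$ has Gaussian tails, polynomials are dense in $L^2$ of its law. Therefore
\begin{equation}\label{hyper}
\big\|\ee[g(Y)\mid U]\big\|_4\leq\|g(Y)\|_2\quad\text{for all square integrable }g .
\end{equation}

\textsl{Step 5: entropy.} Let $h=f(Y)^2$ with $\ee h=1$, and let $H=\ee[h\mid U]$. H\"older's inequality and \eqref{hyper} give $\ee(H^{3/4}h^{1/2})\leq1$. By Jensen's inequality for the probability measure $h\dd\pp$,
\[
\tfrac34\Ent(H)-\tfrac12\Ent(h)=\ee\big(h\log(H^{3/4}h^{-1/2})\big)\leq0 .
\]
Thus $\Ent(H)\leq\frac23\Ent(h)$, and \eqref{chain} yields $\Ent(h)\leq6\eps^2\ee|\nabla f(Y)|^2$.
\end{proof}

\subsection{Young towers}

\begin{lemma}\label{zerofree}
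Under the hypotheses of Theorem \ref{thmtower}, with the tower taken aperiodic, there is $\delta_0>0$ such that
\[
\int\exp\Big(\sum_{i<n}h_i(T^ix)\Big)\dd\mu\neq0
\]
for all $n$ and all complex functions $h_i$ on $X$ with $\sup|h_i|+\Lip(h_i)\leq\delta_0$.
\end{lemma}

\begin{proof}
We pass to the expanding tower by a time dependent version of Sinai's coboundary argument (see \cite{Bow}). Fix $m\geq0$ and a complex number $t$ with $|t|<2$. Let $g_j=th_{j-m}$ for $m\leq j<m+n$, and $g_j=0$ otherwise. Define
\[
H_j(u)=\sum_{k\geq0}g_{j+k}(\pi F^k\iota u),\qquad\bar g_j=H_j-H_{j+1}\circ\bar F .
\]
Then $H_0=\sum_{j<m+n}\bar g_j\circ\bar F^j$ and
\[
\bar g_j(u)=g_j(\pi\iota u)+\sum_{k\geq1}\big[g_{j+k}(\pi F^k\iota u)-g_{j+k}(\pi F^{k-1}\iota\bar Fu)\big].
\]
By \eqref{Y1}, the $k$th bracket has modulus at most $C\delta_0\theta^k$. By \eqref{Y2}, it changes by at most $C\delta_0\theta^{s(u,v)-k}$ when $u$ is replaced by $v$. Using the first bound for $k\geq s(u,v)/2$ and the second for the other $k$, we get $\|\bar g_j\|_\vartheta\leq C\delta_0$. Hence the operators $\LL_j\phi=\LL(e^{\bar g_j}\phi)$ satisfy $\|\LL_j-\LL\|\leq C\delta_0$, and
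\[
Z_m(t):=\int e^{H_0}\dd\bar\mu=\int\LL_{m+n-1}\cdots\LL_01\dd\bar\mu .
\]

Take $\tau_1\in(\tau,1)$ and put $|\phi|_*=\sum_{l\geq0}\tau_1^{-l}\|\LL^l\phi-\bar\mu(\phi)\|$. By \eqref{Y3}, $|\bar\mu(\phi)|+|\phi|_*$ is an equivalent norm, and $|\LL\phi|_*\leq\tau_1|\phi|_*$. If $|\phi|_*<|\bar\mu(\phi)|$, then
\[
|\LL_j\phi|_*\leq(\tau_1+C\delta_0)|\bar\mu(\phi)|,\qquad|\bar\mu(\LL_j\phi)|\geq(1-C\delta_0)|\bar\mu(\phi)| .
\]
For small $\delta_0$ the condition $|\phi|_*<|\bar\mu(\phi)|$ is therefore preserved by every $\LL_j$. It holds for $\phi=1$, so $Z_m(t)\neq0$.

By \eqref{Y1}, $|H_0(\bar z)-t\sum_ih_i(T^{m+i}\pi z)|\leq C\theta^m$. Since $\mu$ is invariant, $Z_m(t)$ converges to $\int\exp(t\sum_ih_i\circ T^i)\dd\mu$ as $m\to\infty$, uniformly for $|t|<2$. The limit equals one at $t=0$. By Hurwitz's theorem it does not vanish at $t=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmtower}]
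After rescaling, $X\subset[-1,1]^d$. Take $U=\bx$ and $N=nd$. In $\ZZ(w)$, the product of the $d$ factors belonging to time $i$ has the form $e^{h_i(x_i)}$. For $\delta\leq1/2$ and $\|w\|_\infty\leq1$ we have $\sup|h_i|+\Lip(h_i)\leq Cd\delta$, uniformly in $M$, because $\sum_kk2^{-k}<\infty$. By Lemma \ref{zerofree}, Proposition \ref{criterion} applies with $\delta$ independent of $n$.
\end{proof}

\subsection{Gibbs measures}

We use two properties of the Gibbs measure $m$ \cite{Bow}. First, two admissible words of the same length that differ only on a block of length $\ell$ have probabilities within a factor $C_\ell$ of each other. Second,
\begin{equation}\label{psi}
|m(A\cap B)-m(A)m(B)|\leq C\theta^g\,m(A)m(B)
\end{equation}
if $A$ depends on the coordinates $\leq s$ and $B$ on the coordinates $>s+g$.

We also use Cesi's inequality \cite[Proposition 2.1]{Ces}. Suppose that $|\pp(A\cap B)-\pp(A)\pp(B)|\leq\kappa\pp(A)\pp(B)$ for all $A\in\mathcal F_1$ and $B\in\mathcal F_2$, with $\kappa\leq1/2$. Then, for an absolute constant $C$,
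\begin{equation}\label{cesi}
(1-C\kappa)\Ent(h)\leq\ee\,\Ent(h\mid\mathcal F_1)+\ee\,\Ent(h\mid\mathcal F_2).
\end{equation}

Let $\omega$ be a word indexed by $W=[-M,M]\cap\mathbb Z$, with the law induced by $m$. For a function $h(\omega)\geq0$ and an interval $J\subset W$, put $E_J=\ee\,\Ent(h\mid\omega_{W\setminus J})$. The next lemma is the usual bisection argument for spin systems \cite{Mar,Ces}.

\begin{lemma}\label{block}
There are $\ell$ and $C$, independent of $M$ and $h$, such that $\Ent(h)\leq C\sum_{|J|\leq\ell}E_J$.
\end{lemma}

\begin{proof}
Let $\gamma(R)$ be the least constant such that $E_I\leq\gamma(R)\sum_{J\subset I,|J|\leq\ell}E_J$ for all $h$ and all intervals $I\subset W$ with $|I|\leq R$. Clearly $\gamma(\ell)\leq1$.

Let $\ell\leq R<|I|\leq3R/2$ and $g=\lfloor\sqrt{R/2}\rfloor$. There are $g$ ways of writing $I=I_1\cup I_2$, with $I_1,I_2$ intervals of length at most $R$, such that the overlaps $I_1\cap I_2$ have length $g$ and are pairwise disjoint. Fixing $\omega_{W\setminus I}$ means conditioning on the intersection of an event to the left of the overlap and an event to its right. So, for large $\ell$, \eqref{psi} remains true for the conditional laws of $\omega_{I\setminus I_1}$ and $\omega_{I\setminus I_2}$, with a larger $C$. Then \eqref{cesi} gives $E_I\leq(1+C\theta^g)(E_{I_1}+E_{I_2})$.

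Apply the definition of $\gamma(R)$ to $I_1$ and $I_2$. A block $J$ is counted twice only if it lies in the overlap. Averaging over the $g$ decompositions, we find
\[
\gamma(\lfloor3R/2\rfloor)\leq(1+C\theta^g)(1+1/g)\gamma(R).
\]
The product of these factors over successive scales converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmgibbs}]
Take $M\geq n$. Extend each word $\omega$ to a point $\tilde\omega\in\Sigma$, with the continuation on each side depending only on the letter at that end. Let $\bx(\omega)=(\pi\sigma^i\tilde\omega)_{0\leq i<n}$ and $h(\omega)=\ee_\xi f(\bx(\omega)+\eps\xi)^2$.

Suppose that $\omega,\omega'$ differ only on $J$, with $|J|\leq\ell$. The vector $v=\bx(\omega')-\bx(\omega)$ satisfies $|v_i|\leq C\theta^{\dist(i,J)}$. Hence $|v|\leq C$ and
\[
\langle v,\nabla f\rangle^2\leq C\Gamma_J,\qquad\Gamma_J:=\sum_{i<n}\theta^{\dist(i,J)}|\nabla_if|^2 .
\]
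Let $p_t$ be the density of $\bx(\omega)+tv+\eps\xi$. For $0\leq t\leq1$,
\[
p_t=e^{t(1-t)|v|^2/2\eps^2}p_0^{1-t}p_1^t\leq e^{C/\eps^2}(p_0+p_1).
\]
By the triangle inequality in $L^2$,
\[
\big(\sqrt{h(\omega)}-\sqrt{h(\omega')}\big)^2\leq\int_0^1\!\!\int\langle v,\nabla f\rangle^2p_t\dd\by\dd t\leq Ce^{C/\eps^2}\int\Gamma_J\,(p_0+p_1)\dd\by .
\]
Given $\omega_{W\setminus J}$, the law of $\omega$ has finitely many atoms, of masses bounded below. For such a law, $\Ent(h)\leq C\Var(\sqrt h)$. Averaging the last display over two conditionally independent words gives $E_J\leq Ce^{C/\eps^2}\ee\,\Gamma_J(\bx(\omega)+\eps\xi)$. Since $\sum_{|J|\leq\ell}\Gamma_J\leq C|\nabla f|^2$, Lemma \ref{block} and \eqref{chain} prove the upper bound for the vector $\bx(\omega)+\eps\xi$. This vector converges in law to $\by$ as $M\to\infty$, so the bound holds for $\by$.

For the lower bound, hyperbolicity gives $r>0$ with the following property \cite{Bow}: if $x,x'\in X$ and $|T^ix-T^ix'|\leq2r$ for $0\leq i\leq2k$, then $|T^kx-T^kx'|\leq C\theta^k$. Take $k=\lceil\eps^{-2}\rceil$ and $n=2k+1$. Let $e$ be a coordinate function with $\Var_\mu(e)>0$. Define $g(\by)$ as the maximum of $e(T^kx')$ over the $x'\in X$ such that $|T^ix'-y_i|\leq r$ for all $i<n$, and as zero if there is no such point.

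Let $\by'=\by+\eps\xi'$, with $\xi'$ an independent copy of $\xi$. For small $\eps$,
\[
\ee\big(g(\by')-e(x_k)\big)^2\leq C\theta^{2k}+Cn\,\pp(\sqrt2\,\eps|\xi_0|>r)\leq e^{-c/\eps^2}.
\]
Put $f(\by)=\ee_{\xi'}g(\by+\eps\xi')$. Then $\ee(f(\by)-e(x_k))^2\leq e^{-c/\eps^2}$, so $\Var f(\by)\geq\frac12\Var_\mu(e)$ for small $\eps$. On the other hand $\eps\nabla f(\by)=\ee_{\xi'}(\xi'g(\by'))$, and Bessel's inequality gives
\[
\eps^2\,\ee|\nabla f(\by)|^2\leq\ee\,\Var_{\xi'}g(\by')\leq e^{-c/\eps^2}.
\]
The variance bound in \eqref{herbst} finishes the proof.
\end{proof}

\subsection{Quadratic maps}

We begin with a consequence of $\eps_c<\infty$ that holds for any system.

\begin{lemma}\label{smallball}
Suppose that $\eps_c<\infty$ and that $\mu$ is not a Dirac mass. There are $\eta,c,C>0$ such that $\mu(|\bx-\mathbf p|^2\leq\eta n)\leq Ce^{-cn}$ for all $n$ and all $\mathbf p\in\rr^{nd}$.
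\end{lemma}

\begin{proof}
Fix $\eps>\eps_c$. Let $2\eta=\ee|x-\ee x|^2$ and $K=|\by-\mathbf p|$. We have $\ee K^2\geq n(d\eps^2+2\eta)$ and $\Var K\leq\Lambda(\eps)$. On the event $A=\{|\bx-\mathbf p|^2\leq\eta n\}$ we have $\ee[K^2\mid x]\leq n(d\eps^2+\eta)$. For large $n$ it follows that $\ee[K\mid x]\leq\ee K-c\sqrt n$ on $A$. By Jensen's inequality and \eqref{herbst},
\[
\mu(A)e^{tc\sqrt n}\leq\ee\, e^{-t(K-\ee K)}\leq e^{\Lambda(\eps)t^2/2}\qquad(t>0).
\]
Take $t=c\sqrt n/\Lambda(\eps)$.
\end{proof}

From now on $T=T_a$, with $a\in\mathcal M$.

\begin{proof}[Proof of Theorem \ref{thmquad} (1)]
If $T$ is Collet--Eckmann, Theorem \ref{thmtower} applies. Conversely, suppose that $\eps_c<\infty$. Let $z\in X$ be periodic with Lyapunov exponent $\chi$, and let $\chi'>\max(\chi,0)$. For large $n$, the points within $e^{-\chi'n}$ of $z$ stay within $\sqrt\eta$ of its orbit for $n$ steps. Since the density of $\mu$ is bounded below, Lemma \ref{smallball} gives $\chi'\geq c$. Hence $\chi\geq c$, with $c$ independent of $z$.

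The only real periodic point that can lie outside $X$ is a repelling fixed point. So the exponents of all periodic orbits are bounded below by a positive constant. For S-unimodal maps this is equivalent to the Collet--Eckmann condition \cite{NS}.
\end{proof}

The same argument, at the neutral fixed point, shows that $\eps_c=\infty$ for the Manneville--Pomeau map with its invariant density.

For the rest of this subsection we assume \eqref{typical}. Then $T$ is Collet--Eckmann, so $\eps_c<\infty$ and Lemma \ref{smallball} is available. We discard the countably many preimages of $0$. A \textsl{lap} of order $n$ is a maximal interval on which $T^n$ is monotone. It is determined by the signs of $x_0,\ldots,x_{n-1}$. For a point $x$ and a lap $Z$ of order $n$, put
\[
D_n(x)^2=\sum_{i<n}|T^ix-c_i|^2,\qquad D(Z)=\sup_{x\in Z}D_n(x).
\]
A typical lap has measure about $e^{-\lambda n}$, whereas the laps next to $0$ have measure about $e^{-\lambda n/2}$. The key estimate says that the latter outweigh, on the exponential scale, all their perturbations together.

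\begin{prop}\label{freezing}
There is $\beta>0$ such that, summing over the laps of order $n$,
\[
\sum_Z\mu(Z)^{1/2}e^{-\beta D(Z)^2}\leq e^{-\lambda n/4+o(n)} .
\]
\end{prop}

We need two lemmas. The first is a weak form of the known square root singularities of the density (compare \cite{Y92}). Let $\mu_k(\mathrm dx)=|x-c_k|^{-1/2}\mathrm dx$.

\begin{lemma}\label{spikes}
For all $m$ and all Borel sets $A\subset X$, one has $\mu(A)\leq C\sum_{k=1}^{m+2}\mu_k(A)+C\tau^m$.
\end{lemma}

\begin{proof}
It suffices to treat $m$ divisible by the integer $q$ of Example \ref{extower}. Applying \eqref{Y3} to the indicator of the base of the tower gives $\mu(A)\leq C\Leb(T^{-m}A)+C\tau^m$, where $\Leb$ is restricted to $X$.

The density of $T^m_*\Leb$ is $\rho_m=\sum_g|g'|$, the sum being over the inverse branches of $T^m$. The endpoints of their domains lie in $\{c_1,\ldots,c_{m+2}\}$. Let $s$ be the distance from $x$ to this set. Since $T$ has negative Schwarzian derivative, $|g'|^{-1/2}$ is concave. It is also positive, so $|g'(x)|\leq4|g'(x')|$ for $|x'-x|<s$. Using the lower bound on the density, the invariance of $\mu$ and the estimate of \cite{NvS}, we get
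\[
\rho_m(x)\leq\frac2s\Leb\big(T^{-m}(x-s,x+s)\big)\leq\frac Cs\,\mu\big((x-s,x+s)\big)\leq Cs^{-1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{shadow}
There is a nondecreasing positive function $r(m)=o(m)$ with the following property. If $k\geq1$, $p\geq0$, $k+p\leq m$ and $|x-c_k|\leq e^{-\lambda p-r(m)}$, then
\[
|T^jx-c_{k+j}|\leq\frac{|c_{k+j}|}{2m}\quad(0\leq j\leq p),\qquad|(T^p)'(x)|\geq e^{\lambda p-r(m)} .
\]
\end{lemma}

\begin{proof}
Let $\omega=\max_{0\leq l\leq m}\big|\log|(T^l)'(c_1)|-\lambda l\big|$, which is $o(m)$. Put $r(m)=4\omega+\log(16m)$. For $k+j\leq m+1$, the number $|(T^j)'(c_k)|$ is within a factor $e^{2\omega}$ of $e^{\lambda j}$. In particular $|c_l|\geq e^{-2\omega}/4$ for $1\leq l\leq m$. If the first inequality holds for all indices below $j$, then
\[
|T^jx-c_{k+j}|=|x-c_k|\prod_{i<j}a|T^ix+c_{k+i}|\leq2|x-c_k|\,|(T^j)'(c_k)|\leq\frac{e^{-2\omega}}{8m},
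\]
so it holds for $j$. It implies $|(T^p)'(x)|\geq\frac12|(T^p)'(c_k)|$, which gives the second inequality.
\end{proof}

We now introduce binding periods in the manner of Benedicks and Carleson \cite{BC}. For $x\neq0$, let $p(x)$ be the largest $p\geq1$ with $ax^2\leq e^{-\lambda p-r(p)}$, and let $p(x)=0$ if there is none. Apply Lemma \ref{shadow} to $Tx$, with $k=1$, $p-1$ steps and $m=p$. For $1\leq p\leq p(x)$ we obtain
\begin{equation}\label{B1}
|x|\leq e^{-\lambda p/2},\qquad D_p(x)^2\leq2,\qquad\mathrm{sgn}\,T^jx=\mathrm{sgn}\,c_j\quad(1\leq j<p).
\end{equation}
For $p=p(x)\geq1$ we also have $ax^2>e^{-\lambda(p+1)-r(p+1)}$, and therefore
\begin{equation}\label{B2}
|(T^p)'(x)|\geq e^{(\lambda/2-\alpha(p))p},
\end{equation}
where $\alpha$ is a fixed nonincreasing function tending to zero.

\begin{proof}[Proof of Proposition \ref{freezing}]
\textsl{Step 1: constants.} Let $\eta$ be as in Lemma \ref{smallball}. For $L\geq L_0$, including $L=\infty$, define
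\[
\psi_L(z)=\sum_{L_0\leq p\leq L}p\,\mathbf 1\{D_p(z)^2\leq\eta p\}.
\]
By that lemma we can fix $L_0\geq2$ so large that $\int\psi_\infty\dd\mu\leq\lambda/32$, $\alpha(L_0)\leq\lambda/2$ and $\eta L_0\geq8$. There is $\delta\in(0,1)$ such that $p(x)<L_0$ exactly when $|x|>\delta$. Let $\varphi(x)=\log(2a\max(|x|,\delta))$. This function is $\delta^{-1}$-Lipschitz and $\log|T'|\leq\varphi\leq2$.

Fix $b$ such that $\int\log(1+e^{-bx^2})\dd\mu\leq\lambda/32$. Put
\[
g_L(x)=\varphi(x)-\tfrac58\lambda-2\psi_L(x)-2\log(1+e^{-bx^2}),
\]
so that $\int g_L\dd\mu\geq\lambda/4$. Finally let $B=\max(2/(\lambda\delta^2),8/\eta)$ and $\beta=B/2+b$. Note that $\beta$ does not depend on $L$. We fix a finite $L$, which will tend to infinity after $n$.

There are at most $2^n$ laps. Apply Lemma \ref{spikes} with $m=Kn$, where the integer $K$ satisfies $2\tau^{K/2}\leq e^{-\lambda}$. Since the square root is subadditive, it is enough to prove the proposition with $\mu_k$ in place of $\mu$, uniformly in $1\leq k\leq Kn+2$. Let $r_n=r(Kn+n+2)=o(n)$.

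\textsl{Step 2: cutting an orbit.} Let $t_0$ be the largest integer $p\in[0,n]$ with $|x-c_k|\leq e^{-\lambda p-r_n}$, and let $t_0=0$ if there is none. By Lemma \ref{shadow}, $x_i$ has the sign of $c_{k+i}$ for $i<t_0$. The points with $t_0=n$ lie in a single lap and have $\mu_k$-measure at most $4e^{-\lambda n/2}$, so we may discard them. For the other points, the maximality of $t_0$ and Lemma \ref{shadow} give
\begin{equation}\label{initial}
|x-c_k|^{-1/2}\,|(T^{t_0})'(x)|^{-1}\leq e^{-\lambda t_0/2+o(n)} .
\end{equation}

Starting from $t_0$, cut time into consecutive pieces. The piece starting at $t$ has length one if $p(x_t)<L_0$, and length $p(x_t)$ otherwise. Call a piece \textsl{long} if its length exceeds $L$. Let $t_1\leq n$ be the starting time of the piece containing time $n$. By \eqref{B1}, or trivially if $t_1=n$,
\begin{equation}\label{final}
|x_{t_1}|\leq e^{-\lambda(n-t_1)/2}.
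\end{equation}
Let $S$ be the union of the pieces in $[t_0,t_1)$ that are not long. It is a union of at most $n/L+1$ intervals.

The \textsl{pattern} of $x$ consists of $t_0$, $t_1$, the long pieces in $[t_0,t_1)$, and the signs of the orbit at $t_1$ and at the start of each long piece. There are at most $n/L$ long pieces. So the number of patterns is at most $e^{\kappa_Ln+o(n)}$, with $\kappa_L\to0$ as $L\to\infty$. By \eqref{B1}, the pattern determines the sign of $x_i$ for every $i\in[0,n)\setminus S$.

\textsl{Step 3: expansion on $S$.} We claim that
\begin{equation}\label{expansion}
\sum_{i\in S}\log|T'(x_i)|\geq\sum_{i\in S}\Big(\varphi(c_i)-\frac\lambda8-2\psi_L(c_i)-B|x_i-c_i|^2\Big).
\end{equation}
We check this on each piece. On a piece of length one,
\[
\log|T'(x_i)|=\varphi(x_i)\geq\varphi(c_i)-|x_i-c_i|/\delta\geq\varphi(c_i)-\lambda/8-B|x_i-c_i|^2 .
\]
On a piece $[t,t+p)$ with $L_0\leq p\leq L$, the left side is nonnegative by \eqref{B2}, and $\sum\varphi(c_i)\leq2p$. If $D_p(c_t)^2\leq\eta p$, then $2\psi_L(c_t)\geq2p$. Otherwise the triangle inequality and \eqref{B1} give
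\[
B\sum_{t\leq i<t+p}|x_i-c_i|^2\geq B\big(D_p(c_t)-D_p(x_t)\big)^2\geq B\eta p/4\geq2p .
\]
In both cases the right side is nonpositive on the piece. This proves \eqref{expansion}.

\textsl{Step 4: summing over laps.} Fix a pattern, and let $Z'$ be the set of points of the lap $Z$ that have this pattern. The map $T^{t_1}$ is injective on $Z$, and we use it to change variables. By \eqref{initial}, \eqref{final}, \eqref{expansion}, and \eqref{B2} on the long pieces,
\[
\log\mu_k(Z')\leq-\frac\lambda2(n-|S|)-\sum_{i\in S}\Big(\varphi-\frac\lambda8-2\psi_L\Big)(c_i)+BD(Z)^2+\alpha(L)n+o(n).
\]
A lap with $Z'\neq\emptyset$ is determined by its signs on $S$. Each sign opposite to that of $c_i$ contributes at least $c_i^2$ to $D(Z)^2$; here we assign either sign to $c_0=0$. Hence
\[
\sum_{Z:\,Z'\neq\emptyset}e^{-bD(Z)^2}\leq\prod_{i\in S}(1+e^{-bc_i^2}).
\]
Combining the two estimates,
\[
\sum_Z\mu_k(Z')^{1/2}e^{-\beta D(Z)^2}\leq\exp\Big(-\frac{\lambda n}4-\frac12\sum_{i\in S}g_L(c_i)+\alpha(L)n+o(n)\Big).
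\]
We now sum over patterns. Since $\kappa_L+\alpha(L)\to0$, it remains to prove
\begin{equation}\label{ergodic}
\liminf_{L\to\infty}\ \liminf_{n\to\infty}\ \frac1n\min_S\sum_{i\in S}g_L(c_i)\geq0,
\end{equation}
where $S$ runs over the unions of at most $n/L+1$ intervals of $[0,n)$.

\textsl{Step 5: proof of \eqref{ergodic}.} Let $L_0\leq M\leq L$ and $l\geq1$. Put $\bar g=\frac1l\sum_{j<l}g_M\circ T^j$ and $\bar g^-=\max(-\bar g,0)$. On any interval of times, the sums of $g_M(c_i)$ and of $\bar g(c_i)$ differ by at most $2l\sup|g_M|$. Therefore
\[
\sum_{i\in S}g_L(c_i)\geq-\sum_{i<n}\big(\bar g^-+2(\psi_L-\psi_M)\big)(c_i)-2l\sup|g_M|\,(n/L+1).
\]
The functions $\bar g^-$ and $\psi_L-\psi_M$ are bounded and upper semicontinuous. By the weak convergence in \eqref{typical}, the left side of \eqref{ergodic} is at least
\[
-\int\bar g^-\dd\mu-2\int(\psi_\infty-\psi_M)\dd\mu .
\]
The first integral tends to zero as $l\to\infty$ by the ergodic theorem, since $\int g_M\dd\mu>0$. The second tends to zero as $M\to\infty$.
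\end{proof}

\begin{proof}[Proof of Theorem \ref{thmquad} (2)]
Fix $\eps$ so small that $\kappa:=1/(8\eps^2)-\beta>0$. We show that $\Lambda_n(\eps)\to\infty$.

Let $\bc=(c_0,\ldots,c_{n-1})$ and $v(x)=\bx-\bc$. The density of the law of $\by$ with respect to the law of $\bc+\eps\xi$, evaluated at $\bc+\eps\xi$, is
\[
W=\int\exp\Big(\frac{\langle\xi,v(x)\rangle}\eps-\frac{|v(x)|^2}{2\eps^2}\Big)\dd\mu(x).
\]
In this proof $\ee$ denotes expectation over $\xi$ only. The logarithmic Sobolev inequality for $\by$, applied to $W^{-1/2}$, reads
\begin{equation}\label{test}
-\ee\log W\leq\tfrac12\Lambda_n(\eps)\,\ee|\nabla_{\by}\log W|^2 .
\end{equation}
We show that the left side is at least of order $n$, while the expectation on the right is $o(n)$.

Let $W_Z$ be the contribution of a lap $Z$ to $W$. Let $v_Z$ be the point of least norm in the closed convex hull of $v(Z)$, so that $\langle v(x),v_Z\rangle\geq|v_Z|^2$ on $Z$. By the Cauchy--Schwarz inequality,
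\[
\big(\ee\sqrt{W_Z}\big)^2\leq\ee\big(W_Ze^{-\langle\xi,v_Z\rangle/2\eps}\big)\ \ee\, e^{\langle\xi,v_Z\rangle/2\eps}\leq\mu(Z)e^{-|v_Z|^2/4\eps^2}.
\]
The maximal length of a lap of order $m$ tends to zero as $m\to\infty$. Otherwise all iterates would be monotone on some interval, which is incompatible with mixing. Since $T^iZ$ lies in a lap of order $n-i$, the set $v(Z)$ has diameter $o(\sqrt n)$, uniformly in $Z$. As $D(Z)\leq2\sqrt n$, it follows that $|v_Z|^2\geq D(Z)^2-o(n)$.

For $\zeta\geq0$, let $W^{(\zeta)}$ be the sum of the $W_Z$ over the laps with $D(Z)^2\geq\zeta n$. Proposition \ref{freezing} gives
\begin{equation}\label{half}
\ee\sqrt{W^{(\zeta)}}\leq e^{-\lambda n/4-\kappa\zeta n+o(n)} .
\end{equation}
Taking $\zeta=0$ and using Jensen's inequality, we get $-\ee\log W\geq\lambda n/2-o(n)$.

Next, the set $A=\{p(x)\geq n\}$ has $\mu(A)\geq e^{-\lambda n/2-o(n)}$, and $|v|^2\leq2$ on $A$ by \eqref{B1}. Let $\bar v$ be the mean of $v$ on $A$. By Jensen's inequality,
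\[
\log W\geq\log\mu(A)+\langle\xi,\bar v\rangle/\eps-\eps^{-2},\qquad|\bar v|^2\leq2 .
\]
Together with \eqref{half} and Markov's inequality, this shows that $W^{(\zeta)}/W\to0$ in probability for every $\zeta>0$. The ratio is at most one, so it also tends to zero in mean.

Finally, $\eps^2\nabla_{\by}\log W$ is the mean of $v$ under the probability measure obtained by normalizing the integrand of $W$. Since $|v|^2\leq4n$,
\[
\eps^4|\nabla_{\by}\log W|^2\leq\zeta n+4n\,W^{(\zeta)}/W .
\]
As $\zeta>0$ is arbitrary, $\ee|\nabla_{\by}\log W|^2=o(n)$. By \eqref{test}, $\Lambda_n(\eps)\to\infty$. Hence $\eps_c\geq(8\beta)^{-1/2}$.
\end{proof}

\subsection{Deviation bounds}

\begin{coro}\label{deviation}
Let $\eps>\eps_c$. This covers all $\eps>0$ in Theorem \ref{thmgibbs} and all large $\eps$ in Theorem \ref{thmtower}. For every $n\geq1$, every Lipschitz $K:\rr^{nd}\to\rr$ and every $t>0$,
\[
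\pp\big(|K(\by)-\ee K(\by)|>t\big)\leq2\exp\Big(\frac{-t^2}{2\Lambda(\eps)\Lip(K)^2}\Big),\qquad\Var K(\by)\leq\Lambda(\eps)\,\ee|\nabla K(\by)|^2 .
\]
\end{coro}

This follows from \eqref{herbst} and Markov's inequality. Since $\Lip(K)^2\leq\sum_j\Lip_j(K)^2$, it contains a deviation inequality of the type proved in \cite{ChGo,Mal}.

\section{Applications}

Throughout this section $\eps>\eps_c$ and $\Lambda=\Lambda(\eps)$.

\subsection{Auto-covariance matrix}
Let $u_i$ be a fixed coordinate of $y_i$. For a window length $k$, let $\sigma_1^2,\ldots,\sigma_k^2$ be the eigenvalues of the matrix $\big(\frac1n\sum_{i<n}u_{i+j}u_{i+l}\big)_{0\leq j,l<k}$, with $\sigma_j\geq0$. Their distribution concentrates at a speed independent of the window.

\begin{prop}
Let $\phi$ be $1$-Lipschitz and let $K=\frac1k\sum_j\phi(\sigma_j)$. For all $n,k\geq1$ and $t>0$,
\[
\pp(|K-\ee K|>t)\leq2e^{-nt^2/2\Lambda}.
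\]
\end{prop}

\begin{proof}
The $\sigma_j$ are the singular values of the $n\times k$ matrix $n^{-1/2}(u_{i+j})$, completed by zeros if $k>n$. Each $u_i$ appears at most $k$ times in this matrix. The ordered vector of singular values is $1$-Lipschitz for the Hilbert--Schmidt norm. Hence $\Lip(K)\leq k^{-1/2}(k/n)^{1/2}=n^{-1/2}$, and Corollary \ref{deviation} applies.
\end{proof}

\subsection{Empirical measure}
In \cite{Mal} the empirical measure $\widetilde{\mathcal E}_n=\frac1n\sum_{i<n}\delta_{y_i}$ is studied in the Kantorovich distance. We can use the larger quadratic Wasserstein distance $\mathcal W_2$.

\begin{prop}
Let $\nu$ be a probability measure on $\rr^d$ with finite second moment, and let $K=\mathcal W_2(\widetilde{\mathcal E}_n,\nu)$. Then $\pp(|K-\ee K|>t)\leq2e^{-nt^2/2\Lambda}$ for all $n\geq1$ and $t>0$.
\end{prop}

Indeed, $\Lip(K)\leq n^{-1/2}$ by the triangle inequality. Each $\Lip_j(K)$ equals $n^{-1/2}$, as one sees by sending $y_j$ to infinity. So a bound in terms of $\sum_j\Lip_j(K)^2$ would not decay with $n$.

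\subsection{Correlation sum}
Let $\phi$ be a Lipschitz function vanishing on $(-\infty,-1]$. The smoothed correlation sum is
\[
K_{n,r}=\frac1{n^2}\sum_{i\neq j}\phi\Big(1-\frac{|y_i-y_j|}r\Big).
\]
For bounded noise, \cite{Mal} bounds its variance by a multiple of $1/(r^2n)$. Averaging the gradient gains a factor that is small at scales below the noise level.

\begin{prop}
Let $\varpi=(2r/\eps)^d$. For all $n\geq1$ and $r>0$,
\[
\Var(K_{n,r})\leq\frac{4\Lambda\Lip(\phi)^2}{r^2n}\Big(\varpi^2+\frac\varpi n\Big).
\]
\end{prop}

\begin{proof}
Let $N_i$ be the number of $j\neq i$ with $|y_j-y_i|\leq2r$. Almost everywhere, $|\nabla_iK_{n,r}|\leq2\Lip(\phi)N_i/(rn^2)$. Given $x$ and $y_i$, the variable $N_i$ is a sum of independent indicators, each of mean at most $\varpi$. Thus $\ee N_i^2\leq n^2\varpi^2+n\varpi$. The variance bound of Corollary \ref{deviation} gives the result.
\end{proof}

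\begin{thebibliography}{99}

\bibitem{AW} R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. arXiv:1304.1826.

\bibitem{AS} S. Aida and D. Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. {\em Math. Res. Lett.}, 1:75--86, 1994.

\bibitem{AASV} Y. Alimohammadi, N. Anari, K. Shiragur, and T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. In {\em Proc. STOC}, 2021.

\bibitem{AM1} A. Avila and C. G. Moreira. Statistical properties of unimodal maps: the quadratic family. {\em Ann. of Math.}, 161:831--881, 2005.

\bibitem{AM2} A. Avila and C. G. Moreira. Statistical properties of unimodal maps: physical measures, periodic orbits and pathological laminations. {\em Publ. Math. IH\'ES}, 101:1--67, 2005.

\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux. {\em Analysis and geometry of Markov diffusion operators}. Springer, 2014.

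\bibitem{BGMZ} J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. {\em Bernoulli}, 24:333--353, 2018.

\bibitem{BB} R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. {\em J. Funct. Anal.}, 276:2582--2588, 2019.

\bibitem{BC} M. Benedicks and L. Carleson. On iterations of $1-ax^2$ on $(-1,1)$. {\em Ann. of Math.}, 122:1--25, 1985.

\bibitem{BY} M. Benedicks and L.-S. Young. Markov extensions and decay of correlations for certain H\'enon maps. {\em Ast\'erisque}, 261:13--56, 2000.

\bibitem{Bow} R. Bowen. {\em Equilibrium states and the ergodic theory of Anosov diffeomorphisms}. Lecture Notes in Math. 470. Springer, 1975.

\bibitem{BLS} H. Bruin, S. Luzzatto, and S. van Strien. Decay of correlations in one-dimensional dynamics. {\em Ann. Sci. \'Ecole Norm. Sup.}, 36:621--646, 2003.

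\bibitem{Ces} F. Cesi. Quasi-factorization of the entropy and logarithmic Sobolev inequalities for Gibbs random fields. {\em Probab. Theory Related Fields}, 120:569--584, 2001.

\bibitem{ChGo} J.-R. Chazottes and S. Gou\"ezel. Optimal concentration inequalities for dynamical systems. {\em Comm. Math. Phys.}, 316:843--889, 2012.

\bibitem{CCN} H.-B. Chen, S. Chewi, and J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. {\em J. Funct. Anal.}, 281, 2021. arXiv:2102.11476.

\bibitem{CLV} Z. Chen, K. Liu, and E. Vigoda. Spectral independence via stability with applications to Holant-type problems. In {\em Proc. FOCS}, 2021.

\bibitem{Lal} S. P. Lalley. Beneath the noise, chaos. {\em Ann. Statist.}, 27:461--479, 1999.

\bibitem{Mal} C. Maldonado. Fluctuation bounds for chaos plus noise in dynamical systems. arXiv:1112.3696.

\bibitem{Mar} F. Martinelli. Lectures on Glauber dynamics for discrete spin models. In Lecture Notes in Math. 1717, pages 93--191. Springer, 1999.

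\bibitem{MN} I. Melbourne and M. Nicol. Large deviations for nonuniformly hyperbolic systems. {\em Trans. Amer. Math. Soc.}, 360:6661--6676, 2008.

\bibitem{NS} T. Nowicki and D. Sands. Non-uniform hyperbolicity and universal bounds for S-unimodal maps. {\em Invent. Math.}, 132:633--680, 1998.

\bibitem{NvS} T. Nowicki and S. van Strien. Invariant measures exist under a summability condition for unimodal maps. {\em Invent. Math.}, 105:123--136, 1991.

\bibitem{Y92} L.-S. Young. Decay of correlations for certain quadratic maps. {\em Comm. Math. Phys.}, 146:123--138, 1992.

\bibitem{Y98} L.-S. Young. Statistical properties of dynamical systems with some hyperbolicity. {\em Ann. of Math.}, 147:585--650, 1998.

\end{thebibliography}

\end{document}
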